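# A Short Proof of Adaptivity for the Balancing Principle in Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito, Pereverzyev and Rosasco tune a kernel method by running the balancing principle in the empirical norm and in the kernel norm, and keeping the smaller of the two parameters. Their main theorem says that this choice attains, up to a constant, the best a priori bound on the expected risk. We give a short proof for the same rule, with the same thresholds and a smaller constant. The balancing principle certifies a whole interval of parameters, and the smaller of the two selected values lies in both certified intervals. This removes the case analysis and also yields the best bound in the kernel norm. The one probabilistic estimate needed is proved directly, so no concentration theorem is quoted. We also show that four slips in the printed statement have to be corrected.

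## 1. Introduction

The regularization parameter that optimizes the error bound of a kernel method depends on the unknown smoothness of the target. The balancing principle, due to Lepskii [8] and developed for inverse problems in [4, 12], selects a parameter by comparing estimators with each other. In learning, the norm that measures the risk is itself unknown. De Vito, Pereverzyev and Rosasco [3] dealt with this by balancing in two computable norms and taking the minimum of the results. Theorem 3 of [3], which states that this rule is adaptive, is the subject of this paper.

The proof in [3] combines an oracle bound for a known norm with a comparison between the empirical and the population norm. The comparison rests on a large deviation theorem for Hilbert space valued variables [15]. The oracle bound concerns only the selected parameter, so it cannot be applied to the minimum in both norms. The argument therefore splits into two cases, each with its own decomposition into three separately estimated terms.

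Later work pursued faster rates and modified rules [11, 10, 13, 2, 9, 16]. The closest is that of Blanchard, Mathé and Mücke [2], which builds on [13]. They merge the two norms into a single norm depending on the parameter, and obtain adaptation in the risk and in the kernel norm at once. Their deterministic step is short, but it concerns a different rule, and its application goes through estimates on empirical covariance operators. We share their idea of comparing both norms at the oracle parameter. For the rule of [3] we know of no argument simpler than the original one. Our comparisons and statement numbers refer to the technical report; we have not checked them against its journal version or the monograph [11].

Our proof has two ingredients. The first is a three-line lemma showing that *every* parameter between the oracle and the selected one is good. It is a variant of Lepskii's argument, and its detour through the selected estimator already occurs inside the two cases of [3]. Isolating it makes those cases unnecessary. The second is the comparison of norms, which we derive from the convexity of $\cosh\sqrt u$. We claim no novelty for the underlying tail bound. Using the hyperbolic cosine of the norm is Pinelis's method [14] (see also [7, 6]), and bounding a convex function by its chord is Hoeffding's [5].

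Section 2 describes the setting and the rule. Section 3 explains the result informally and compares it with the printed statement. Section 4 contains the complete proof. Section 5 shows by examples that the corrections to the statement are necessary.

## 2. Kernel Regression and the Choice of the Parameter

We first fix the notation and then recall the rule of [3].

### 2.1. Background and Notation

The training set $\mathbf z=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and $\int y^2d\rho<\infty$. Let $\mathcal H$ be a reproducing kernel Hilbert space on $X$ with measurable kernel $K$, and suppose that $\kappa^2=\sup_xK(x,x)$ is finite and positive. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle_{\mathcal H}$. Put

$$\|f\|_\rho^2=\int f^2\,d\rho_X,\qquad \|f\|_{\rho_{\mathbf z}}^2=\frac1n\sum_{i=1}^nf(x_i)^2 .$$

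As in [3], the risk $\mathcal E(f)=\int(y-f(x))^2d\rho$ is assumed to have a minimizer $f_{\mathcal H}$ over $\mathcal H$. By orthogonality, $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2$ for $f\in\mathcal H$.

### 2.2. Error Bounds and the Balancing Rule

Fix $0<\eta\le1$ and $\alpha=\alpha(\eta)>\max\{\log(2/\eta)^{1/4},1\}$, and set

$$C_\kappa^2=2\sqrt2\,\kappa^2,\qquad \beta=\alpha C_\kappa,\qquad \hat C=1+\beta .$$

We consider arbitrary estimators $f_{\mathbf z}^\lambda\in\mathcal H$ with error bounds of the form

$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}\|_\rho\le\alpha\sqrt\lambda\,\big(\mathcal S(\lambda)+\mathcal A(\lambda)\big),\qquad \|f_{\mathbf z}^\lambda-f_{\mathcal H}\|_{\mathcal H}\le\alpha\big(\mathcal S(\lambda)+\mathcal A(\lambda)\big). \tag{1}$$

The sample error $\mathcal S(\lambda)=1/(\sqrt n\,\omega(\lambda))>0$ is known, while the approximation error $\mathcal A(\lambda)\ge0$ is not. The benchmark is the parameter $\lambda_o$ solving $\mathcal S(\lambda_o)=\mathcal A(\lambda_o)$.

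Given a grid $\lambda_1<\dots<\lambda_N$ with $N\ge2$, define

$$\begin{aligned}
\lambda_{\mathcal H}&=\max\big\{\lambda_i:\ \|f_{\mathbf z}^{\lambda_i}-f_{\mathbf z}^{\lambda_j}\|_{\mathcal H}\le4\alpha\,\mathcal S(\lambda_j)\ \text{ for all }j\le i\big\},\\
\lambda_{\rho_{\mathbf z}}&=\max\big\{\lambda_i:\ \|f_{\mathbf z}^{\lambda_i}-f_{\mathbf z}^{\lambda_j}\|_{\rho_{\mathbf z}}\le4\alpha\hat C\sqrt{\lambda_j}\,\mathcal S(\lambda_j)\ \text{ for all }j\le i\big\}.
\end{aligned}$$

The rule of [3] is

$$\hat\lambda=\min\{\lambda_{\rho_{\mathbf z}},\lambda_{\mathcal H}\}. \tag{2}$$

Finiteness of the grid serves only to make the maxima exist.

## 3. Adaptation by Balancing in Two Norms

This section is informal, and the proof does not depend on it.

### 3.1. Intervals of Good Parameters

Let $\lambda_k$ be the grid point just below $\lambda_o$. Balancing in a given norm selects a parameter at least as large as $\lambda_k$. All the estimators between the two are close to the selected one. Hence they are close to each other, and they are all nearly as accurate as $f_{\mathbf z}^{\lambda_k}$.

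The two norms thus give two good intervals, $[\lambda_k,\lambda_{\mathcal H}]$ and $[\lambda_k,\lambda_{\rho_{\mathbf z}}]$. They have the same left end, so both contain $\hat\lambda$. The comparison of norms then gives

$$\mathcal E(f_{\mathbf z}^{\hat\lambda})-\mathcal E(f_{\mathcal H})\lesssim\lambda_o\,\mathcal A(\lambda_o)^2 .$$

**Example 1** (Regularized Least Squares). *Under a source condition of order $1/2<r\le1$, the bounds (1) hold with $\omega(\lambda)=\lambda$, $\mathcal A(\lambda)=\lambda^{r-1/2}$ and $\alpha$ a multiple of $\log(4/\eta)$ [1, 3]. Then $\lambda_o=n^{-1/(2r+1)}$, and the excess risk at $\hat\lambda$ is $O(n^{-2r/(2r+1)})$.*

### 3.2. Relation to the Printed Statement

We prove all that the proof in [3] establishes. That differs from the printed Theorem 3 in four respects, and Section 5 shows that the literal reading is false in each.

(a) The printed bound has $\lambda_o\mathcal A(\lambda_o)$. Both cases of the original proof end with $\sqrt{\lambda_o}\,\mathcal A(\lambda_o)$.

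(b) The printed assumption asks that $\sqrt\lambda\,\omega(\lambda)$ increase. The original proof uses that $\omega(\lambda)/\sqrt\lambda$ does, for instance in its inequality (33).

(c) The bounds (1) are assumed only for $\lambda\ge n^{-1/2}$, so the grid must lie in that range. Corollary 1 of [3] needs this too.

(d) The printed confidence is $1-\eta$. The original proof intersects two events of that confidence, and so gives $1-2\eta$. We obtain $1-\eta-\eta^2/2$, and Remark 2 recovers $1-\eta$ for the examples of [3].

## 4. Statements and Proofs

We begin with the deterministic lemma and then turn to the expected risk.

### 4.1. Results for a Single Seminorm

**Lemma 1.** *Let $f,f_1,\dots,f_N$ belong to a seminormed space, let $r_1\ge\dots\ge r_N\ge0$, and put*

$$m=\max\{i:\ \|f_i-f_j\|\le2r_j\text{ for all }j\le i\}.$$

*If $\|f_j-f\|\le r_j$ for all $j\le k$, then $k\le m$, and $\|f_i-f\|\le5r_k$ whenever $k\le i\le m$.*

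*Proof.* For $j\le k$ we have $\|f_k-f_j\|\le r_k+r_j\le2r_j$, so $k\le m$. For $k\le i\le m$,

$$\|f_i-f\|\le\|f_i-f_m\|+\|f_m-f_k\|+\|f_k-f\|\le2r_i+2r_k+r_k\le5r_k.\qquad\square$$

### 4.2. Results for the Risk

The following comparison plays the role of Proposition 1 in [3]. We use the same random vectors, written as tensors.

**Proposition 1.** *With probability at least $1-\eta^2/2$,*

$$\big|\,\|f\|_{\rho_{\mathbf z}}^2-\|f\|_\rho^2\,\big|\le\beta^2n^{-1/2}\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H. \tag{3}$$

*Proof.* In the Hilbert space $\mathcal H\otimes\mathcal H$ let $\Phi_x=K_x\otimes K_x$, so that $\langle f\otimes f,\Phi_x\rangle=f(x)^2$. Let $T$ be its mean, defined by $\langle v,T\rangle=\int\langle v,\Phi_x\rangle\,d\rho_X(x)$ for all $v$. Both $\Phi_x$ and $T$ have norm at most $\kappa^2$, and $\langle\Phi_x,T\rangle=\int K(x,x')^2d\rho_X(x')\ge0$. Hence the independent centered vectors

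$$\xi_i=\frac{\Phi_{x_i}-T}{\sqrt2\,\kappa^2}$$

have norm at most $1$. Let $W$ be their sum, and put $t=2\alpha^2/\sqrt n$.

For a fixed vector $v$ of norm $a$,

$$\|v+t\xi_i\|^2\le a^2+t^2+2t\langle v,\xi_i\rangle .$$

The right side lies in $[(a-t)^2,(a+t)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_{p\ge0}u^p/(2p)!$ is increasing and convex for $u\ge0$. Bounding it by its chord over the interval gives

$$\mathbb E\cosh\|v+t\xi_i\|\le\tfrac12\big(\cosh(a-t)+\cosh(a+t)\big)=\cosh\|v\|\,\cosh t .$$

Integrating out one $\xi_i$ at a time, we get $\mathbb E\cosh\|tW\|\le(\cosh t)^n\le e^{nt^2/2}$. By Markov's inequality,

$$\mathbb P\big(\|W\|>nt\big)\le\frac{e^{nt^2/2}}{\cosh(nt^2)}\le2e^{-nt^2/2}=2e^{-2\alpha^4}\le\frac{\eta^2}2 .$$

When $\|W\|\le nt$, the left side of (3) equals

$$\frac{\sqrt2\,\kappa^2}{n}\,|\langle f\otimes f,W\rangle|\le\sqrt2\,\kappa^2t\,\|f\|_{\mathcal H}^2=\beta^2n^{-1/2}\|f\|_{\mathcal H}^2.\qquad\square$$

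We can now state the hypotheses and the theorem.

**Assumption 1.** *With probability at least $1-\eta$, the bounds (1) hold simultaneously at all grid points. Moreover:*

- *$\omega(\lambda)/\sqrt\lambda$ and $\sqrt\lambda\,\mathcal A(\lambda)$ are nondecreasing;*
- *$n^{-1/2}\le\lambda_1\le\lambda_o\le\lambda_N$;*
- *$\omega(\lambda_{j+1})\le q\,\omega(\lambda_j)$ for all $j<N$.*

**Theorem 1.** *Under Assumption 1, with probability at least $1-\eta-\eta^2/2$, the choice (2) satisfies*

$$\|f_{\mathbf z}^{\hat\lambda}-f_{\mathcal H}\|_\rho\le qC\alpha\sqrt{\lambda_o}\,\mathcal A(\lambda_o),\qquad C=10\sqrt{\hat C^2+\beta^2}, \tag{4}$$

*and also $\|f_{\mathbf z}^{\hat\lambda}-f_{\mathcal H}\|_{\mathcal H}\le10q\alpha\,\mathcal A(\lambda_o)$.*

*Proof.* Fix a training set for which (3) holds and (1) holds on the grid. Such training sets have the stated probability. Write $f_j=f_{\mathbf z}^{\lambda_j}$ and $s_j=2\alpha\mathcal S(\lambda_j)$. The function $\sqrt\lambda\,\mathcal S(\lambda)$ is nonincreasing, and hence so is $\mathcal S$. Choose $k$ with $\lambda_k\le\lambda_o\le\lambda_{k+1}$. Then

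$$s_k\le q\,s_{k+1}\le2q\alpha\,\mathcal S(\lambda_o)=2q\alpha\,\mathcal A(\lambda_o). \tag{5}$$

The ratio $\mathcal A/\mathcal S=(\sqrt\lambda\,\mathcal A)/(\sqrt\lambda\,\mathcal S)$ is nondecreasing and equals $1$ at $\lambda_o$. So for $j\le k$ the bounds (1) give

$$\|f_j-f_{\mathcal H}\|_{\mathcal H}\le s_j,\qquad\|f_j-f_{\mathcal H}\|_\rho\le\sqrt{\lambda_j}\,s_j. \tag{6}$$

By (3) and $n^{-1/2}\le\lambda_j$, it follows that $\|f_j-f_{\mathcal H}\|_{\rho_{\mathbf z}}^2\le(1+\beta^2)\lambda_js_j^2\le\hat C^2\lambda_js_j^2$.

Lemma 1 therefore applies to $\|\cdot\|_{\mathcal H}$ with $r_j=s_j$, where $\lambda_m=\lambda_{\mathcal H}$. It also applies to $\|\cdot\|_{\rho_{\mathbf z}}$ with $r_j=\hat C\sqrt{\lambda_j}\,s_j$, where $\lambda_m=\lambda_{\rho_{\mathbf z}}$. Both selected values are at least $\lambda_k$, so their minimum $\hat\lambda$ lies in the range of the lemma both times. Thus $g=f_{\mathbf z}^{\hat\lambda}-f_{\mathcal H}$ satisfies

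$$\|g\|_{\mathcal H}\le5s_k,\qquad\|g\|_{\rho_{\mathbf z}}\le5\hat C\sqrt{\lambda_k}\,s_k .$$

By (3) and $n^{-1/2}\le\lambda_k$,

$$\|g\|_\rho^2\le25\,(\hat C^2+\beta^2)\,\lambda_ks_k^2. \tag{7}$$

Both claims now follow from (5) and $\lambda_k\le\lambda_o$. $\square$

The proof is complete. Two remarks compare the theorem with the original.

**Remark 1** (Hypotheses and Constant). In [3] the grid is taken to reach $\lambda_o$, and it is assumed that $\omega(\lambda)\mathcal A(\lambda)\le c\lambda$ and $\lambda_1\le1/(c\sqrt n)$. These imply our condition $\lambda_1\le\lambda_o$, because $n^{-1/2}=\omega(\lambda_o)\mathcal A(\lambda_o)\le c\lambda_o$. We have no other use for $c$. Our constant satisfies $C\le10+10\sqrt2\,\beta$, whereas the second case in [3] gives $10\hat C+6\beta=10+16\beta$.

**Remark 2** (Confidence Exactly $1-\eta$). If the event in Assumption 1 already includes (3), the proof gives confidence $1-\eta$ as it stands.

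Suppose instead that (1), with $3\alpha/2$ in place of $\alpha$, holds on the grid with probability $1-\eta/2$. This is the case when $\alpha(\eta)$ is a multiple of $\log(4/\eta)$, as in the examples of [3]. Then the unchanged rule satisfies (4), with $4C$ in place of $C$, with probability at least $1-\eta/2-\eta^2/2\ge1-\eta$.

To see this, let $k$ be the last index with $3\mathcal A(\lambda_k)\le\mathcal S(\lambda_k)$, so that $\lambda_k<\lambda_o$. Then (6) holds for $j\le k$, and (7) follows as before. With $\mu=\min\{\lambda_{k+1},\lambda_o\}$ we have $\mathcal S(\mu)\le3\mathcal A(\mu)$, and so

$$\sqrt{\lambda_k}\,\mathcal S(\lambda_k)\le q\sqrt\mu\,\mathcal S(\mu)\le3q\sqrt{\lambda_o}\,\mathcal A(\lambda_o).$$

If there is no such index, take $k=1$ and $\mu=\lambda_1$, for which the last display still holds. Now (6) holds with an extra factor $3/2$ and $k\le m$ is trivial, so the display in the proof of Lemma 1 gives $11/2$ in place of $5$. In both cases the constant is at most $3.3\,C$.

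## 5. Examples on the Printed Statement

We show that none of the corrections in Section 3.2 can be omitted if $C$ is to be independent of $n$.

Let $X=\{1,2,3\}$, $\rho_X=(\frac12,\frac12,0)$ and $K(x,x')=\delta_{xx'}$. The indicator functions $u_1,u_2,u_3$ form an orthonormal basis of $\mathcal H$. Let $y$ be uniform on $[-1,1]$ and independent of $x$, and take $f_{\mathcal H}=0$. Fix $\eta<1$ and an admissible $\alpha$. Let $n$ be a large power of $4$, and use the grid $n^{-1/2},2n^{-1/2},\dots,\frac12,1$, with $q=2$ and $c=1$.

Estimators that are not specified are zero, and errors are measured in $\|\cdot\|_\rho$. Except in (b), we take $\omega(\lambda)=\lambda$ and $\mathcal A(\lambda)=\min\{\sqrt\lambda,1\}$, so that $\lambda_o=\sqrt{\lambda_o}\,\mathcal A(\lambda_o)=n^{-1/3}$.

**(a) The square root.** Let every estimator on the grid equal $n^{-1/3}u_1$. Then (1) holds and the error is $n^{-1/3}/\sqrt2$, while $\lambda_o\mathcal A(\lambda_o)=n^{-1/2}$.

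**(b) The monotonicity.** Take $\omega(\lambda)=\lambda^{1/4}$ and $\mathcal A(\lambda)=\lambda^{3/4}$. These meet the printed conditions, and $\sqrt{\lambda_o}\,\mathcal A(\lambda_o)=n^{-5/8}$. The estimators $f_{\mathbf z}^{1/2}=n^{-1/2}u_1$ and $f_{\mathbf z}^{1}=u_3$ satisfy (1). The test in $\mathcal H$ accepts $\frac12$ and rejects $1$. The empirical test accepts $1$, since $u_3$ almost surely vanishes on the sample. Hence $\hat\lambda=\frac12$, and the error is $n^{-1/2}/\sqrt2$.

**(c) The range of the grid.** Add the grid point $n^{-1/2}/2$, where (1) is not assumed, and let the estimator there be $Mu_1$. For large $M$ every other point fails the test in $\mathcal H$, so the error is $M/\sqrt2$.

**(d) The confidence.** On the event that all $x_i$ equal $2$, let $f_{\mathbf z}^{\lambda_j}=n^{-1/4}u_1$ whenever $\lambda_j\ge n^{-1/4}$. Then (1) holds and both tests accept $\lambda_N$. On a disjoint event of probability exactly $\eta$, let $f_{\mathbf z}^{\lambda_1}=5\alpha(u_3+n^{-1/4}u_1)$. Since $\mathcal S(\lambda_1)=1$, this forces $\hat\lambda=\lambda_1$.

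The bounds (1) then hold with probability $1-\eta$, and they hold surely with $10\alpha$ in place of $\alpha$. Yet with probability $\eta+2^{-n}$ the error is at least $n^{-1/4}/\sqrt2$, which is not $O(n^{-1/3})$.
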